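\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\lo}{\underline{\Psi}}
\newcommand{\up}{\overline{\Psi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal adversaries for six or more experts are not semialgebraic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the degenerate elliptic equation that describes prediction with expert advice under geometric stopping. With at most five experts, the adversary can play optimally knowing only the ranking of the experts. We prove that with six or more experts, no adversary that is optimal at every regret vector can be described by finitely many polynomial inequalities in the regrets, even if inequalities between sums of exponentials are also allowed. The obstruction is a transcendental switching surface, which we compute in an asymptotic regime of the six expert problem. In this regime two experts lead by a distance that is sent to infinity first, and two others then fall far behind the middle pair. We find the contribution of the last expert to the value in closed form, together with the weak limit of the loss from placing that expert on the wrong side.
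\end{abstract}

\section{Introduction}

In prediction with expert advice, a player follows one of $n$ experts in each round, and an adversary decides which experts are correct. The player tries to keep the regret to the best expert small. When the game stops with a small probability in each round, the rescaled minimax regret converges \cite{DK} to the viscosity solution $u_n$ of
\begin{equation}\label{eq:pde}
u_n-\frac12\max_{\bv\in\{0,1\}^n}\bv^T\nabla^2u_n\,\bv=\max\{x_1,\dots,x_n\}\quad\text{on }\R^n.
\end{equation}
Here $x$ is the vector of regrets. An optimal adversary picks a maximizing direction $\bv$ and tosses a fair coin to advance either the experts in $\bv$ or the remaining ones.

For $n\le5$ the direction can be chosen to depend only on the order of the coordinates of $x$. This fails for $n\ge6$, and the question is what replaces it. One might hope that it is enough to cut the sector $x_1\ge\dots\ge x_n$ along finitely many hyperplanes or algebraic surfaces. We show that this is impossible, and we identify the kind of rule that is needed. In a far-field regime of the six expert problem, the adversary should use $101001$ when
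\begin{equation}\label{eq:rule}
e^{\sqrt2\,(x_1-x_2+x_3-x_4)}<\frac{x_3+x_4-x_5-x_6}{x_3+x_4-2x_5},
\end{equation}
and $101000$ when the inequality is reversed. Theorem \ref{thm:switch} gives the precise sense of this statement.

\subsection{Background}

The two expert problem was solved by Cover \cite{Cover}. Gravin, Peres and Sivan \cite{GPS} solved the three expert problem and conjectured that the COMB direction $1010\cdots$ is always asymptotically optimal. Drenska and Kohn \cite{DK} derived \eqref{eq:pde}, and Bayraktar, Ekren and Zhang \cite{BEZ} solved it for $n=4$.

Our starting point is the work of Calder, Drenska and Mosaphir \cite{CDM}, who solved \eqref{eq:pde} numerically for $n\le10$. They conjectured that $10100$ is optimal throughout the sector for $n=5$, and that no direction has this property for $n\ge6$. They took the latter as a sign that explicit solutions end at five experts. The five expert problem was then solved by Calder and Drenska \cite{CD5} and by Bayraktar, Ekren and Kolliopoulos \cite{BEK}.

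The closest earlier result is that of Calder and Drenska \cite{CD6}, who proved the conjecture for $n\ge6$. Their theorem shows that the optimal direction must change somewhere inside the sector, and leaves open where and how it changes. We use three ingredients from that paper: their supersolution for one distant leader, the fact that $u_n\in C^{1,1}(\R^n)$ \cite[Lemma 2.3]{CD6}, and the reduction in $n$ obtained by sending an expert to $-\infty$. From \cite{CDM} we use the comparison principle for \eqref{eq:pde}, permutation invariance, and the identity $u_n(x+r\one)=u_n(x)+r$. Half-relaxed limits and the other viscosity techniques are standard \cite{CIL}.

\subsection{Main results}

It is convenient to rescale. Let $U_n(x)=2\sqrt2\,u_n(x/(2\sqrt2))$, and define the \emph{residual} of a direction by
\[
R_\bv=U_n-4\,\bv^T\nabla^2U_n\,\bv-\max_ix_i\ \ge 0 .
\]
It is defined almost everywhere on every line parallel to $\bv$, and $R_\bv=R_{\one-\bv}$. We say that $\bv$ is \emph{optimal} on an open set if $R_\bv=0$ there. An \emph{exponential sum} is a function $\sum_{j=1}^Jc_je^{\lambda_j\cdot x}$ with $c_j\in\R$ and $\lambda_j\in\R^n$.

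\begin{theorem}\label{thm:main}
Let $n\ge6$, let $p\not\equiv0$ be a polynomial, and let $q\not\equiv0$ be an exponential sum on $\R^n$. Then $\{pq\ne0\}$ has a connected component on which no single direction is optimal.
\end{theorem}

Consider a strategy determined by the signs of finitely many nonzero polynomials and exponential sums. It is constant on each component of the set where their product does not vanish, so it cannot be globally optimal. This covers all polyhedral and semialgebraic strategies. The case $p=\prod_{i<j}(x_i-x_j)$, $q=1$ is the geometric stopping theorem of \cite{CD6}. The same choice shows that Theorem \ref{thm:main} fails for $n\le5$.

The proof rests on an asymptotic solution of the six expert problem. Consider the points
\begin{equation}\label{eq:points}
x=(h,\,-h,\,k-\Lambda,\,-k-\Lambda,\,-s-\Lambda,\,-t-\Lambda),\qquad h,k\ge0,\quad \max\{h,k\}\le s\le t,
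\end{equation}
and put
\[
a=\frac{h+k}2,\qquad b=\frac{h-k}2,\qquad f(r)=e^{2|r|}-2|r|.
\]
Define $G_\Lambda(h,k,s,t)$ by
\begin{align*}
U_6(x)={}&h+e^{-h}+\frac{e^{-\Lambda}}3\big(2\cosh k+e^{-s}+e^{-t}\big)\\
&-\frac{e^{-2\Lambda}}{15}\Big(2\cosh h+e^{-s}\big(f(a)+f(b)+2s+8\big)+e^{-t}G_\Lambda\Big).
\end{align*}

\begin{theorem}\label{thm:value}
As $s\to\infty$, uniformly for $h$, $k$ and $t/s$ in bounded sets,
\[
\limsup_{\Lambda\to\infty}\Big|G_\Lambda-\frac{(s+t)^2}{2s}\Big|=o(s).
\]
\end{theorem}

To describe the adversary, write $(s,t)=L\xi$ with $0<\xi_1<\xi_2$, and set
\[
K(\xi)=\frac{\xi_1+\xi_2}{2\xi_1},\qquad r_\bv(h,k,\xi)=15\,e^{2\Lambda+t}R_\bv(x).
\]
We write $r_\bv\rightharpoonup r$ if $\lim_{L\to\infty}\limsup_{\Lambda\to\infty}|\int(r_\bv-r)\varphi|=0$ for every continuous compactly supported $\varphi(h,k,\xi)$.

\begin{theorem}\label{thm:switch}
On $\{h,k>0,\ 0<\xi_1<\xi_2\}$ we have
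\[
r_{101000}\rightharpoonup 8K\,(Ke^{-2a}-1)_+,\qquad r_{101001}\rightharpoonup 8\,(e^{2a}-K)_+ .
\]
On the subset $h>k$, the same formulas with $b$ in place of $a$ hold for $100100$ and $100101$, respectively.
\end{theorem}

The first residual vanishes for $e^{2a}\ge K$ and the second for $e^{2a}\le K$. In the variables of \eqref{eq:pde}, this is the rule \eqref{eq:rule}.

\begin{remark}
Theorem \ref{thm:main} concerns optimality at all regret vectors, as in \cite{CDM,CD6}. It makes no claim about play started only from the origin. It also does not exclude inequalities that mix polynomials and exponentials, such as \eqref{eq:rule}. Theorem \ref{thm:switch} is a statement about averages in an iterated limit, and does not locate the switching surface for finite $\Lambda$ and $L$.
\end{remark}

\subsection{Outline}

In Section \ref{sec:limit} we send $\Lambda\to\infty$ and obtain a limiting equation, which has an elementary solution when the sixth expert is absent. In Section \ref{sec:sixth} we bound the contribution of the sixth expert from both sides and prove Theorem \ref{thm:value}. Theorems \ref{thm:switch} and \ref{thm:main} are proved in Section \ref{sec:strategies}.

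\section{Analysis of a limiting equation}\label{sec:limit}

Let $U=U_6$. We use the coordinates $h=(x_1-x_2)/2$ and $y_j=x_j-(x_1+x_2)/2$ for $3\le j\le6$. By translation we may take $x_1+x_2=0$. For a direction with $v_1=1$ and $v_2=0$, put $\sigma_j=2v_j-1$. Then $4\bv^T\nabla^2U\bv=D_\sigma^2U$, where
\[
D_\sigma=\partial_h+\sum_{j=3}^6\sigma_j\partial_j,\qquad \partial_j=\partial_{y_j}.
\]
We set $\mathcal L_\sigma=D_\sigma^2-1$, and call expert $j$ a \emph{companion} if $\sigma_j=1$.

A function of $(h,y)$ is \emph{symmetric} if it is even in $h$ and invariant under permutations of $y$. It is \emph{homogeneous} if replacing $y$ by $y+r\one$ multiplies it by $e^{2r}$. Let
\[
\Sigma=\{h\ge0,\ y_3\ge y_4\ge y_5\ge y_6\},\qquad N=h+y_3-y_5\ \text{ on }\Sigma.
\]
The \emph{inward derivatives} on the four walls of $\Sigma$ are $\partial_h$, $\partial_3-\partial_4$, $\partial_4-\partial_5$ and $\partial_5-\partial_6$.

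Let $e_j=e_j(y)$ be the $j$th elementary symmetric polynomial in $e^{y_3},\dots,e^{y_6}$, and let $Q=2e_2\cosh h$. Each term $e^{\pm h+y_i+y_j}$ of $Q$ is an eigenfunction of $\mathcal L_\sigma$ with eigenvalue $0$ or $8$, and
\begin{equation}\label{eq:Q}
\mathcal L_\sigma Q=8M_\sigma,\qquad M_\sigma=\sum_{i<j,\ \sigma_i=\sigma_j}e^{\sigma_ih+y_i+y_j}.
\end{equation}
We write $o(Q)$ for a function whose ratio to $Q$ is bounded and tends to $0$ as $N\to\infty$.

\subsection{Passing to the limit}

The function $A=|h|+e^{-|h|}+\frac13e_1$ is $C^2$ and satisfies $A-D_\sigma^2A=|h|$ for every $\sigma$.

\begin{lemma}\label{lem:bounds}
Let $P=A-\frac1{15}e^he_2+\frac1{35}e^{2h}e_3-\frac1{63}e^{3h}e_4$. For $x_1\ge\dots\ge x_6$ we have
\[
P-\tfrac1{15}e^{-h}e_2-Ce^{h/2+2(y_3+y_4+y_5)/3}\le U\le P .
\]
\end{lemma}

\begin{proof}
Both barriers below differ from $x_1$ by a bounded amount. We extend them to $\R^6$ by translation and permutation, and apply the comparison principle. Note that $y_j\le-h$ in the sector.

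The upper bound is the supersolution of \cite{CD6}, and we include a short verification. Expanding the product shows that
\[
P=x_1+\frac{e^{-x_1/2}}4\int_0^\infty\Big(1-\prod_{j=2}^6\big(1-e^{x_j}/z\big)_+\Big)\frac{dz}{\sqrt z}.
\]
The integral is $C^1$ and permutation invariant in $x_2,\dots,x_6$. If $v_1=1$, then along the line $x+r(2\bv-\one)$ the second term has the form $e^{-r}w(e^{2r})$. Here $w$ is concave, since a product of nonnegative, nonincreasing convex functions is convex. This gives the supersolution inequality for $h>0$. At $h=0$ we have $\partial_hP=-\frac1{15}e_2+\frac2{35}e_3-\frac1{21}e_4<0$, because $e_3\le\frac23e_2$. So no test function touches from below there.

For the lower bound, let $\zeta=\frac12\log\cosh h+\frac23\log e_3$ and $Z=\exp(\rho\,\zeta(h/\rho,y/\rho))$, where $\rho$ is a large constant. Then $Z$ is comparable to $e^{h/2+2(y_3+y_4+y_5)/3}$, and
\[
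D_\sigma^2Z/Z=\Big(\beta+\sum_j\sigma_jp_j\Big)^2+O(1/\rho),\qquad (\beta,p)=\nabla\zeta(h/\rho,y/\rho).
\]
We have $0\le\beta\le\frac12$, $\frac23\ge p_3\ge\dots\ge p_6\ge0$ and $\sum p_j=2$.

If $\beta+2p_3\ge1.1$, take $\sigma=(1,-1,-1,-1)$. Then $\mathcal L_\sigma$ annihilates $e^{2h}e_3$ and $e^{3h}e_4$, and $M_\sigma\le3e^{y_4+y_5}\le CZ$. Otherwise $\beta<0.1$ and $p_3<0.55$, so $h$ and $y_3-y_6$ are at most $2\rho$. In this case take $\sigma=(1,-1,-1,1)$; each of $M_\sigma$, $e^{2h}e_3$ and $e^{3h}e_4$ is at most $CZ$. In both cases $|\beta+\sum\sigma_jp_j|\le0.9$, so $\mathcal L_\sigma Z\le-Z/10$.

It follows that $P-\frac1{15}e^{-h}e_2-C'Z$ satisfies the subsolution inequality in the sector for large $C'$. It is smooth across the walls $y_i=y_j$. At $h=0$ its $h$-derivative is $\frac2{35}e_3-\frac1{21}e_4>0$. At $x_2=x_3$ its derivative $\partial_{x_2}-\partial_{x_3}$ is positive, since $e^{-h}e_2$ and $Z$ decrease in $x_2$ and increase in $x_3$. So no test function touches from above on these two walls.
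\end{proof}

Define
\[
\Psi_\Lambda(h,y)=15e^{2\Lambda}(A-U)(h,y-\Lambda\one),\qquad
\lo=\liminf_{\Lambda\to\infty}\Psi_\Lambda,\qquad \up=\limsup_{\Lambda\to\infty}\Psi_\Lambda .
\]

\begin{proposition}\label{prop:limit}
On each compact set, the functions $\Psi_\Lambda$ are uniformly bounded and Lipschitz for large $\Lambda$. The limits $\lo,\up$ are continuous, symmetric and homogeneous, and the following hold.
\begin{enumerate}
\item[(i)] $e^he_2\le\lo\le\up\le(1+Ce^{-N/3})Q$ on $\Sigma$.
\item[(ii)] For every $\sigma$, $\mathcal L_\sigma\up\ge0$ in the sense of distributions. The same is true of every subsequential limit of $\Psi_\Lambda$.
\item[(iii)] If a $C^2$ function $\phi$ touches $\lo$ from below at $z$, then $\min_\sigma\mathcal L_\sigma\phi(z)\le0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Boundedness and (i) follow from Lemma \ref{lem:bounds}. On a compact set and for large $\Lambda$,
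\begin{equation}\label{eq:res}
\mathcal L_\sigma\Psi_\Lambda=15e^{2\Lambda}R_\bv\ge0 .
\end{equation}
Thus $\Psi_\Lambda$ is uniformly semiconvex along a spanning set of directions, which gives the Lipschitz bound. In particular, $\lo$ and $\up$ are the half-relaxed limits. They are homogeneous because $\Psi_\Lambda(h,y+r\one)=e^{2r}\Psi_{\Lambda-r}(h,y)$.

On a line, $\psi''\ge\psi$ is equivalent to $\psi(z+r)+\psi(z-r)\ge2\psi(z)\cosh r$ for all $z$ and $r$. This passes to upper limits, which proves (ii). Part (iii) is the stability of viscosity inequalities. Directions with $v_1=v_2$ drop out, because the residual of $A$ in such a direction is $e^{-|h|}+O(e^{-\Lambda})$, and it is multiplied by $15e^{2\Lambda}$.
\end{proof}

\subsection{A comparison principle}

\begin{definition}
A function $\Phi$ on $\Sigma$ is \emph{admissible} at $z$ if there is a $C^2$ function $\phi$ with the following properties. We have $\phi\le\Phi$ near $z$ in $\Sigma$, with equality at $z$. The inward derivatives of $\phi$ are nonnegative on the walls near $z$. Finally, $\mathcal L_\sigma\phi(z)\ge0$ for all $\sigma$, and $|\nabla\phi(z)|\le CQ(z)$ with $C$ independent of $z$.
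\end{definition}

\begin{lemma}\label{lem:comp}
Let $\mathcal D\subset\Sigma$ be closed and invariant under $y\mapsto y+r\one$. Let $\Phi$ be upper semicontinuous and homogeneous, with $\Phi\le Q+o(Q)$ on $\mathcal D$. Suppose that each $z\in\mathcal D$ with $\Phi(z)>\lo(z)$ is interior to $\mathcal D$ relative to $\Sigma$, and that $\Phi$ is admissible at $z$. Then $\Phi\le\lo$ on $\mathcal D$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Proposition \ref{prop:limit}(iii) remains valid if $\phi$ touches only relative to $\Sigma$ and has nonnegative inward derivatives near $z$. To see this, replace $\phi$ by
\[
\phi_\eta=\phi-|\cdot-z|^4+\eta(h+3y_3+y_4-y_5-3y_6).
\]
Then $\lo-\phi_\eta$ has a relative minimum at a point $z_\eta\to z$, and the inward derivatives of $\phi_\eta$ on the walls through $z_\eta$ are positive. Reflecting a nearby point into $\Sigma$ moves it by a nonnegative combination of the inward normals of those walls. This preserves $\lo$ and does not decrease $\phi_\eta$. Hence $z_\eta$ is a local minimum in $\R^5$, and we let $\eta\to0$.

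\emph{Step 2.} We prove the lemma with the growth assumption replaced by the following one: $\Phi\le CQ$, and on each set $\{\Phi>(1+\eps)\lo\}$ the variable $h$ is bounded and $\mathcal L_\sigma\phi\ge c_\eps Q$ with $c_\eps>0$.

Let $w=(1+\sum_{i<j}(y_i-y_j)^2)^{1/2}$. If the conclusion fails, then for some $\eps>0$ and all small $\eta$, the function $e^{-\eta w}\Phi/\lo$ has supremum greater than $1+\eps$. By homogeneity the supremum is attained, say at $z$. A positive multiple of $e^{-\eta w}\phi$ then touches $\lo$ from below at $z$. But $\mathcal L_\sigma(e^{-\eta w}\phi)\ge e^{-\eta w}(c_\eps-C\eta)Q>0$ at $z$ for all $\sigma$, contradicting Step 1.

\emph{Step 3.} Apply Step 2 to $\Phi=2(\cosh h-\delta\sech h)e_2$ with $0<\delta\le\frac18$. The coefficient of $2e^{y_i+y_j}$ in $\mathcal L_\sigma\Phi$ is $2\delta\sech^3h$ if $\sigma_i\ne\sigma_j$. Otherwise it is at least $4e^{-h}-8\delta\sech h\ge\sech h$. Also $\Phi>(1+\eps)\lo$ bounds $h$, by Proposition \ref{prop:limit}(i). Letting $\delta\to0$ gives $\lo\ge Q$.

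Now let $\Phi$ be as in the statement. Where $(1-\delta)\Phi+\delta Q>(1+\eps)\lo$, we have $\Phi>(1+\eps)\lo\ge(1+\eps)Q$, so $N$ is bounded. Two of $\sigma_3,\sigma_4,\sigma_5$ agree, so $M_\sigma\ge e^{-h+2y_5}\ge cQ$ there. By \eqref{eq:Q}, Step 2 applies to $(1-\delta)\Phi+\delta Q$. Let $\delta\to0$.
\end{proof}

As a first application, let $E=e^{(y_3+y_4+y_5+y_6)/2}$, which is $o(Q)$. We have $\mathcal L_\sigma E\ge0$ unless $\sum\sigma_j=0$. In that case $\mathcal L_\sigma E=-E$, and $M_\sigma\ge2E$ by the arithmetic--geometric mean inequality. Therefore
\begin{equation}\label{eq:16}
\lo\ge Q+16E .
\end{equation}

\subsection{The solution without the sixth expert}

We extend the notation of \eqref{eq:points} by setting
\begin{gather*}
\mu=\frac{y_3+y_4}2,\quad k=\frac{y_3-y_4}2,\quad s=\mu-y_5,\quad t=\mu-y_6,\quad \ell=s-|a|-|b|,\\
d=s-h,\qquad m=\frac{h+y_3+y_4+y_5}3=\mu-\frac d3,\qquad c_i=\frac{y_i+h-m}2\quad(i=3,4,5).
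\end{gather*}
On $\Sigma$ we have $c_3\ge c_4\ge c_5=-d/3$ and $c_3+c_4+c_5=h$. If $d\ge0$, then $0\le\ell\le d$ and $b\ge-d/2$.

These coordinates are adapted to two families of directions. If $\sigma_3=-\sigma_4$, then $D_\sigma$ fixes $\mu$ and one of $a,b$, and moves the other at unit speed. We call the latter the \emph{running coordinate} $c$. If $i$ is the only companion among $3,4,5$, then $D_\sigma$ moves $c_i$ at unit speed, and fixes $m$ and the other two $c_j$.

Write $Q=Q_5+Q_6$, where $Q_6$ collects the terms that contain $y_6$. Define
\[
V=\begin{cases}
2e^{2\mu}\cosh h+e^{\mu+y_5}\big(f(a)+f(b)+2s+8\big),&d\ge0,\\[2pt]
e^h\big(e^{y_3+y_4}+e^{y_3+y_5}+e^{y_4+y_5}\big)+9e^{2m-h},&d\le0 .
\end{cases}
\]

\begin{lemma}\label{lem:V}
The function $V$ is $C^2$ on $\Sigma$, and its inward derivatives vanish on the first three walls. It satisfies $Q_5\le V\le Q_5+o(Q)$, $|\nabla V|\le CQ$, and $\mathcal L_\sigma V\ge0$ for all $\sigma$. More precisely:
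\begin{enumerate}
\item[(i)] If $d\ge0$ and $\sigma_3=-\sigma_4$, then $\mathcal L_\sigma V=0$ when $\sigma_5c\le0$, and $\mathcal L_\sigma V=8(e^{2|c|}-1)e^{\mu+y_5}$ otherwise.
\item[(ii)] If $d\ge0$ and $\sigma_3=\sigma_4$, then $\mathcal L_\sigma V\ge6(e^d-1)e^{\mu+y_5}$.
\item[(iii)] Let $d\le1$, and count companions among $3,4,5$. Up to an error $O(d_+)$, the quantity $e^{h-2m}\mathcal L_\sigma V$ equals $0$ for one companion, equals $8(e^{2(c_i+c_j)}-1)$ for two companions $i,j$, and is at least $16$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
The first formula minus the second equals
\[
e^{\mu+y_5}\Big(e^d+2d+8-9e^{d/3}+2\sinh(2b_-)-4b_-\Big),\qquad b_-=\max\{-b,0\}.
\]
The bracket vanishes to third order at $d=b_-=0$, and $b_-\le d_+/2$. This shows that $V$ is $C^2$, and reduces (iii) to the second formula. With $j$ companions, $D_\sigma(2m-h)=(4j-7)/3$. Since $e^{h+y_i+y_j}=e^{2(c_i+c_j)}e^{2m-h}$, part (iii) follows. Part (i) follows from
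\begin{equation}\label{eq:f}
f''=2|f'|+4 .
\end{equation}

For $d\ge0$ we have
\begin{equation}\label{eq:VQ}
V-Q_5=e^{\mu+y_5}\big(2\ell+8-e^{-2a}-e^{-2|b|}\big).
\end{equation}
Let $\sigma_3=\sigma_4$. Applying $\mathcal L_\sigma$ to \eqref{eq:VQ} gives $-(2\ell+8)e^{\mu+y_5}$ if $\sigma_5\ne\sigma_3$. If $\sigma_5=\sigma_3$, it gives at least $(6\ell+24-8-8-8)e^{\mu+y_5}\ge0$. Since $\mathcal L_\sigma Q_5\ge8e^de^{\mu+y_5}$ and $\ell\le e^d-1$, we obtain (ii).

The first formula is even in $h$ and in $k$, and the second is permutation invariant in $y_3,y_4,y_5$. It remains to check the wall $y_4=y_5$ for $d>0$. Near it,
\[
V=2e^{y_3}(e^{y_4}+e^{y_5})\cosh h+e^{\mu+y_5}\big(2(y_4-y_5)+8\big),
\]
and $(\partial_4-\partial_5)V=0$ on the wall. The size bounds follow from \eqref{eq:VQ} for $d\ge0$. For $d\le0$ they follow from $N\le3h$ and $e^{-h+y_i+y_j}\le e^{2m-h}\le e^{-4h/3}Q$.
\end{proof}

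\section{Analysis of the sixth expert}\label{sec:sixth}

Let $\underline G=e^{-\mu-y_6}(\lo-V)$ and $\overline G=e^{-\mu-y_6}(\up-V)$. These are the lower and upper limits of $G_\Lambda$. For $K\ge1$ put $\kappa=\frac12\log K$ and $\lambda=2K(K-1)$, and define
\[
F_K=Kf(|a|-\kappa)+Kf(|b|-\kappa)+2Kt-\lambda\ell .
\]
This function is $C^2$, since $Kf'(-\kappa)=-\lambda$. If $\sigma_3=-\sigma_4$ and $\eps=\sign c$, then \eqref{eq:f} gives
\begin{equation}\label{eq:FK}
e^{-\mu-y_6}\mathcal L_\sigma\big(e^{\mu+y_6}F_K\big)=2K\big(|f'|+\eps\sigma_6f'\big)(|c|-\kappa)+2\lambda\sigma_6(\sigma_5+\eps).
\end{equation}
The right side vanishes if the fifth expert takes the side $\sigma_5=-\eps$, and the sixth takes the side $\eps$ exactly when $|c|<\kappa$. The maximum of $2Kt-\lambda s$ over $K$ is $(s+t)^2/(2s)$, attained at $K=(s+t)/(2s)$. This explains the formulas in our theorems. To justify them we must control the regions $\ell\approx0$ and $y_5\approx y_6$.

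We measure the depth of the sixth expert by
\[
\Delta=y_5-y_6,\qquad \Gamma=\Delta+\tfrac23\min\{d,0\},\qquad
T=\begin{cases}\Delta+\ell,&d\ge0,\\ \Gamma,&d\le0.\end{cases}
\]
Then $T\ge\Gamma$. On $\{\Gamma\ge0\}$ we have $(1+T)e^{\max\{\mu,m\}+y_6}=o(Q)$. Indeed, the left side is at most $(1+t)e^{2\mu-t}$ for $d\ge0$, and at most $e^{2m-h}$ for $d\le0$. This gives the growth and gradient conditions of Lemma \ref{lem:comp} for all the barriers below.

\subsection{The lower bound}

We first continue $F_K$ into the region $d\le0$. Let $K'=K+1$, $\kappa'=\frac12\log K'$, and $T'=m-h-y_6=\Delta+\frac23d$. Given $\delta>0$, put
\[
\chi(r)=\frac K\delta(2\delta-r)_+^3,\qquad X=\sum_{3\le i<j\le5}\chi(c_i+c_j).
\]
For constants $C_1$ and $B\ge0$, define
\begin{align*}
\Xi_1&=e^{\mu+y_6}(F_K-B)&&\text{for }d\ge0,\\
\Xi_2&=e^{m+y_6}\Big(K'\sum_{i=3}^5f(c_i-\kappa')+2K'(m-y_6)+(X-2)T'+C_1-B\Big)&&\text{for }d\le\delta^{3/2}.
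\end{align*}
Let $\Xi$ be the maximum of those $\Xi_i$ that are defined. It is upper semicontinuous. We split off the growing exponentials by writing
\begin{equation}\label{eq:split}
\Xi_1=e^{\mu+y_6}(2\cosh2a+2\cosh2b+g_1),\qquad \Xi_2=e^{m+y_6}\Big(\sum_{i=3}^5e^{2c_i}+g_2\Big).
\end{equation}
In each case the part without $g_i$ is a sum of terms of $Q_6$. The remaining terms of $Q_6$ are $O(e^{\mu+y_6})$ and $O(e^{m+y_6})$, respectively. Moreover,
\begin{equation}\label{eq:g}
g_1=2KT-\lambda\ell-B+O(1),\qquad g_2=(2K+X)T'+C_1-B+O(1),
\end{equation}
and both $g_1$ and $g_2-XT'$ have bounded first and second derivatives. These bounds depend only on $K$.

\begin{lemma}\label{lem:barrier}
Let $K\ge1$ and $\gamma>0$. There are $C_1,\delta,\Gamma_0>0$ such that the following holds for every $B\ge0$. If $\Gamma(z)\ge\Gamma_0$, $\Xi(z)=\Xi_i(z)$ and $g_i(z)\ge\gamma T(z)$, then $V+\Xi$ is admissible at $z$, with $\phi=V+\Xi_i$.
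\end{lemma}

\begin{proof}
We choose $C_1$ large, then $\delta$ small, then $\Gamma_0$ large. On the domain of $\Xi_2$ we have $c_i+c_j\ge-\delta$. In that range,
\[
0\le\chi\le27K\delta^2,\qquad 0\le-\chi'\le27K\delta,\qquad 2|\chi'|\le\chi''\le18K .
\]
In particular $0\le g_i(z)\le3KT$.

\emph{The overlap.} For $0\le d\le\delta^{3/2}$,
\[
e^{-\mu-y_6}(\Xi_2-\Xi_1)=e^{-d/3}g_2-g_1+O(1),\qquad g_2=g_1+XT+C_1+O(1).
\]
If $i=1$, the first expression is at least $1-KTd$ at $z$. Hence $d(z)\ge1/(KT)$, and this also holds if $z$ lies beyond the overlap. If $i=2$ and $d(z)=\delta^{3/2}$, the expression is at most $(81K\delta^2-\frac14\gamma\delta^{3/2})T+C<0$, which is impossible. Thus $\Xi_i$ is defined, and $\Xi_i\le\Xi$, near $z$.

\emph{The case $i=1$.} Suppose $\sigma_3=-\sigma_4$. By continuity we may assume $c\neq0$. The right side of \eqref{eq:FK} is nonnegative unless $\sigma_5=\eps=-\sigma_6$. In that case it is at least $-8K^2(1-e^{-2|c|})$, which Lemma \ref{lem:V}(i) compensates once $e^\Delta\ge K^2$.

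Suppose $\sigma_3=\sigma_4$. Then $\mathcal L_\sigma\Xi_1\ge-CTe^{\mu+y_6}$ by \eqref{eq:split}. Lemma \ref{lem:V}(ii) gives
\[
\mathcal L_\sigma V\ge6(1-e^{-d})e^Te^{\mu+y_6},
\]
which compensates because $d\ge1/(KT)$.

The function $\Xi_1$ is even in $h$ and $k$, and $(\partial_4-\partial_5)\Xi_1\ge e^{\mu+y_6}(\frac12g_1-C)>0$. The point $z$ does not lie on the wall $y_5=y_6$.

\emph{The case $i=2$.} We count companions among $3,4,5$, and write $X'=D_\sigma X$ and $X''=D_\sigma^2X$.

With one companion, the terms of $\Xi_2$ that contain $K'$ together contribute a nonnegative amount to $\mathcal L_\sigma\Xi_2$, by \eqref{eq:f}. The term $(X-2)T'$ contributes $e^{m+y_6}$ times
\[
T'(X''-2X')\quad\text{if }\sigma_6=-1,\qquad T'(X''+2X')-4X'+4(2-X)\quad\text{if }\sigma_6=1 .
\]
Both expressions are nonnegative.

With two companions $j,l$ such that $c_j+c_l\le\delta$, we have $D_\sigma(c_j+c_l)=\frac43$, so $X''\ge\frac{32}3K$. Hence
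\[
e^{-m-y_6}\mathcal L_\sigma\Xi_2\ge\tfrac{32}3KT-g_2-C\delta T-C\ge0 .
\]

In all remaining cases, Lemma \ref{lem:V}(iii) gives $\mathcal L_\sigma V\ge\delta e^{2m-h}=\delta e^{T'}e^{m+y_6}$. This compensates the bound $\mathcal L_\sigma\Xi_2\ge-CTe^{m+y_6}$.

Finally, $\Xi_2$ is permutation invariant in $y_3,y_4,y_5$, and $\partial_h\Xi_2\ge e^{m+y_6}(\frac13g_2-C\delta T-C)>0$.
\end{proof}

\begin{proposition}\label{prop:lower}
We have $\underline G\ge2\ell-C$ for $d\ge0$. For each $K\ge1$ there is $B$ such that $\underline G\ge F_K-B$ whenever $d\ge1$ and $\Delta\ge B$.
\end{proposition}

\begin{proof}
\emph{Step 1.} We show that for some $\gamma>0$,
\begin{equation}\label{eq:weak}
\lo\ge V+Q_6+\gamma Te^{\max\{\mu,m\}+y_6}\quad\text{on }\{\Gamma\ge0\}.
\end{equation}
Take $\Xi$ from Lemma \ref{lem:barrier} with $K=1$, $\gamma=1$ and $B=0$. By \eqref{eq:g}, $g_i\ge T$ for large $T$. For a large constant $S\ge\Gamma_0$, set
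\[
\Phi=V+\Xi(h,y_3,y_4,y_5,y_6-S)+(1-e^{-S})Q_6 .
\]
Lemma \ref{lem:barrier} gives every condition for admissibility on $\{\Gamma\ge0\}$, except the one on the wall $y_5=y_6$. There $d\ge0$. Writing $V+Q_6=Q+(V-Q_5)$ and using \eqref{eq:VQ} and \eqref{eq:split}, we find for the active piece
\[
(\partial_5-\partial_6)\phi\ge\big(2\ell+4-Ce^{-S}(S+\ell)\big)e^{\mu+y_5}>0 .
\]
The relative boundary of $\{\Gamma\ge0\}$ lies in $\{\Gamma=0,\ d\le0\}$. There $e^{m+y_6}=e^{2m-h}=E$, so
\[
\Phi\le Q+(9+3Se^{-S})E\le\lo
\]
by \eqref{eq:16}. Lemma \ref{lem:comp} gives $\Phi\le\lo$, and \eqref{eq:weak} follows from \eqref{eq:split} and \eqref{eq:g}.

\emph{Step 2.} For large $S$, consider
\[
\Phi=V+e^{\mu+y_6}\big(f(a)+f(b)+2s-2S\big)\quad\text{on }\{\ell\ge S\}.
\]
At $\ell=S$ we have $\Phi\le V+Q_6\le\lo$. If $\sigma_3=-\sigma_4$, then $\mathcal L_\sigma$ of the second term is $e^{\mu+y_6}(f''+2\sigma_6f'-4\sigma_5\sigma_6)\ge0$. If $\sigma_3=\sigma_4$, it is at least $-C(1+\ell)e^{\mu+y_6}$, which Lemma \ref{lem:V}(ii) compensates. The function $\Phi$ is even in $h$ and $k$. On $y_5=y_6$ its inward derivative is $(4+2S)e^{\mu+y_5}>0$, and the wall $y_4=y_5$ is not met. Hence
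\begin{equation}\label{eq:two}
\underline G\ge e^{2|a|}+e^{2|b|}+2\ell-2S\quad\text{for }\ell\ge S .
\end{equation}
Together with \eqref{eq:weak}, this proves the first assertion.

\emph{Step 3.} Take $\Xi$ from Lemma \ref{lem:barrier} with the given $K$ and the $\gamma$ of \eqref{eq:weak}. Let $\mathcal D=\{\Gamma\ge\Gamma_0\}$. Since $2K-\lambda\le2$, we have $g_i\le2\ell_++C-B$ on $\{\Gamma=\Gamma_0\}$. For large $B$, \eqref{eq:weak} and \eqref{eq:two} therefore give $V+\Xi\le\lo$ there.

At a point of $\mathcal D$ where $V+\Xi=V+\Xi_i>\lo$, inequality \eqref{eq:weak} and \eqref{eq:split} force $g_i\ge\gamma T$. So $V+\Xi$ is admissible at that point, and Lemma \ref{lem:comp} completes the proof.
\end{proof}

\subsection{The upper bound}

The first formula for $V$ is even in $h$ and $k$, so we may use it for $a,b$ of either sign as long as $\ell\ge0$.

\begin{lemma}\label{lem:mono}
Let $\Psi$ be $\up$ or a subsequential limit of $\Psi_\Lambda$, and let $G=e^{-\mu-y_6}(\Psi-V)$. Let $c\in\{a,b\}$. Fix the other of these two coordinates, as well as $\mu$, $\ell\ge0$ and $\Delta\ge0$. Then $G-e^{2|c|}$ is nonincreasing in $|c|$ on each of the half-lines $c\ge0$ and $c\le0$.
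\end{lemma}

\begin{proof}
Each half-line follows a direction with $\sigma_5=\sigma_6=-\sign c$. Let $r=|c|$ and $\psi(r)=\Psi-V-e^{\mu+y_6+2r}$. Proposition \ref{prop:limit} and Lemma \ref{lem:V} give $\psi''\ge\psi$ and $\psi\le o(e^r)$ as $r\to\infty$. The function $e^{-r}(\psi'+\psi)$ is nondecreasing. If it were positive somewhere, $\psi$ would grow at least like a positive multiple of $e^r$. So $e^r\psi$, which is a positive multiple of $G-e^{2r}$, is nonincreasing.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $K>1$ and $\theta<2K-1$. If $\ell>0$ and $T\le\theta\ell$, then
\[
\overline G\le e^{2|a|}+e^{2|b|}+2\ell+(K+1)\Delta+C(K,\theta).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:mono} we may take $b=0$. We then regard $\overline G$ as a function of $(a,\ell,t)$, with $a\ge0$ and $\Delta=t-a-\ell$.

\emph{A verification argument.} Fix any threshold $\kappa\ge0$. Let $W$ be a Brownian motion with variance $2\tau$ at time $\tau$. Let $a=a_0+W+I$ be its Skorokhod reflection at $0$, so that $I$ increases only when $a=0$. Set
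\begin{gather*}
\ell=(\ell_0-I)_+,\qquad \mu=\tfrac13(I-\ell_0)_+,\\
(h,y_3,y_4,y_5)=(a,\ \mu+a,\ \mu-a,\ \mu-a-\ell),\qquad dy_6=\sigma_6\,dW,
\end{gather*}
where $\sigma_6=1$ if $a<\kappa$ and $\sigma_6=-1$ otherwise. Then
\[
d(h,y_3,y_4,y_5)=(1,1,-1,-1)\,dW+\nu\,dI,
\]
with $\nu=(1,1,-1,0)$ while $\ell>0$, and $\nu=(1,\frac43,-\frac23,-\frac23)$ afterwards. In both cases $\nu$ is a combination of normals to walls that contain the current point. By It\^o's formula, $e^{-\tau}V$ is a local martingale. Applying the formula to radial mollifications of $\up$ shows that $e^{-\tau}\up$ is a local submartingale.

Let $H(a,\ell,t)$ be $C^1$, and smooth on each side of $a=\kappa$. Then $e^{-\tau}e^{\mu+y_6}H$ is a local supermartingale if
\begin{gather}
(\partial_a-\sigma_6\partial_t+\sigma_6)^2H=H,\qquad H_a=H_\ell\ \text{ at }a=0,\ \ell>0,\label{eq:H1}\\
H_a+\tfrac13(H+H_t)\le0\ \text{ at }a=\ell=0 .\label{eq:H2}
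\end{gather}
Condition \eqref{eq:H2} is not needed if we stop on reaching $a=\ell=0$. Suppose that $\Delta\ge0$ and $e^{2a}\le H\le C(e^{2a}+e^t)$ up to a stopping time, and that $\overline G\le H$ at that time. We claim that $\overline G\le H$ at the initial state.

To see this, stop also when $a=S$. Both stopped processes are then bounded by $Ce^{-\tau+2I/3}$. This tends to $0$ almost surely and has an integrable supremum, so optional stopping applies. At $a=S$, Proposition \ref{prop:limit}(i) and $H\ge e^{2a}$ give $\up\le(1+o(1))(V+e^{\mu+y_6}H)$ as $S\to\infty$. The claim follows.

\emph{Three solutions.} Let $K=e^{2\kappa}$ and $0<\alpha\le1$. Direct substitution shows that the following functions satisfy \eqref{eq:H1}:
\begin{align*}
H_K&=Kf(a-\kappa)+2Kt-\lambda\ell,\\
Y&=(2K-1)\ell-t+\begin{cases}a-\kappa,&a\ge\kappa,\\ 1+\kappa-a-e^{2(\kappa-a)},&a\le\kappa,\end{cases}\\
\Upsilon&=c_0\,e^{\alpha t-\beta\ell}\begin{cases}e^{-\alpha(a-\kappa)},&a\ge\kappa,\\ (1-\alpha)e^{\alpha(a-\kappa)}+\alpha e^{(\alpha-2)(a-\kappa)},&a\le\kappa.\end{cases}
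\end{align*}
Here $c_0$ is chosen so that $\Upsilon(0,0,0)=1$, and
\[
\beta=\alpha\,\frac{(2-\alpha)K-1+\alpha}{1-\alpha+\alpha K}.
\]
Note that $H_K\ge e^{2a}+2K(t-a)-\lambda\ell$. We apply the verification argument three times, with different thresholds.

First, start from $\Delta=0$, take $\kappa=0$, and stop at $a=\ell=0$. Then $\Delta$ stays zero, and $H=H_1+C$ gives
\begin{equation}\label{eq:tied}
\overline G\le e^{2a}+2\ell+C\quad\text{when }\Delta=0 .
\end{equation}

Second, start from $(0,0,t_0)$, take $K=2+t_0$ and $\alpha=1/K$, and stop at $\Delta=0$. Here $\beta=(2-2\alpha+\alpha^2)/(2-\alpha)\ge0.8$. The left side of \eqref{eq:H2} is at most $CK^2e^{\alpha t}$ for $H_K+C$, and at most $-0.3\,e^{\alpha t}$ for $\Upsilon$. By \eqref{eq:tied}, we may take $H=H_K+C+C'K^2\Upsilon$ with absolute constants $C$ and $C'$. This gives
\begin{equation}\label{eq:quad}
\overline G(0,0,t)\le C(1+t)^2 .
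\end{equation}

Third, take $K$ as in the statement, and stop when $\Delta=0$ or $\ell=0$. In the latter case $a=0$. Since $\beta/\alpha\to2K-1$ as $\alpha\to0$, we can fix $\alpha$ with $\beta\ge\theta\alpha$. We have
\[
H_K+(K-1)Y=e^{2a}+2\ell+(K+1)\Delta+O(1).
\]
By \eqref{eq:tied} and \eqref{eq:quad}, the function $H=H_K+(K-1)Y+C(1+\Upsilon)$ dominates $\overline G$ at the stopping time when $C$ is large. At the initial state $\Upsilon\le Ce^{\alpha T-\beta\ell}\le C$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Let $K_*=(s+t)/(2s)$. Then $t=(2K_*-1)s$ and
\[
\frac{(s+t)^2}{2s}=2K_*t-2K_*(K_*-1)s=2s+(K_*+1)(t-s).
\]
Given $\eps>0$, choose $K\in[K_*+\eps,K_*+2\eps]$ from a fixed finite set. For large $s$, Propositions \ref{prop:lower} and \ref{prop:upper} place $\underline G$ and $\overline G$ within $C\eps s+C_\eps$ of this value. When $\Delta<B$, we use the first assertion of Proposition \ref{prop:lower} in place of the second.
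\end{proof}

\section{Optimal strategies}\label{sec:strategies}

\subsection{The switching surface}

Theorem \ref{thm:value} determines the derivatives of $G_\Lambda$ in $s$ and $t$ on average. We now show that the inequalities $R_\bv\ge0$ then determine the derivatives in $a$ and $b$ as well.

\begin{proof}[Proof of Theorem \ref{thm:switch}]
Let $c\in\{a,b\}$ be the running coordinate, allowed to take both signs, and let $c'$ be the other one. Let $\psi(c',\xi)$ be a smooth probability density with compact support in $\{0<\xi_1<\xi_2\}$, on which $K(\xi)$ varies by at most $\eta$. Write $\langle\cdot\rangle$ for the average against $\psi$, and put
\[
\bar K=\langle K\rangle,\qquad \bar\kappa=\tfrac12\log\bar K,\qquad \bar\lambda=\langle2K(K-1)\rangle=2\bar K(\bar K-1)+O(\eta^2).
\]
Fix $S>\bar\kappa$. Below, $o(1)$ refers to the limit $\Lambda\to\infty$ followed by $L\to\infty$, uniformly for $|c|\le S$.

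The gradient of $(s+t)^2/(2s)$ is $(-2K(K-1),2K)$. By Theorem \ref{thm:value} and integration by parts in $\xi$,
\[
\langle\partial_sG_\Lambda\rangle=-\bar\lambda+o(1),\qquad \langle\partial_tG_\Lambda\rangle=2\bar K+o(1),
\]
and the averaged second derivatives in $(s,t)$ are $o(1)$.

On each half-line $c=\pm r$, $r>0$, consider the directions with $\sigma_5=\mp1$ and $\sigma_6=\pm\omega$, where $\omega\in\{-1,1\}$. By \eqref{eq:res} and Lemma \ref{lem:V}(i),
\[
r_\bv=D^2G_\Lambda+2\omega DG_\Lambda,\qquad D=\partial_r+\partial_s-\omega\partial_t .
\]
Put $P_\pm(r)=\partial_r\langle G_\Lambda\rangle(\pm r)-\bar\lambda$. Averaging gives
\begin{equation}\label{eq:avg}
0\le\langle r_\bv\rangle=(P_\pm+e)'+2\omega P_\pm-4\bar K+o(1),
\end{equation}
where $e$ is a Lipschitz function of $r$, depending on the direction, with $e=o(1)$. Since $U\in C^{1,1}$, we have $P_+(0)+P_-(0)=-2\bar\lambda$.

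We also have $P_\pm(S)\le2e^{2S}-2\bar K+o(1)$. Indeed, for $\omega=-1$, Lemma \ref{lem:mono} bounds the right derivative $DG$ of any subsequential limit by $2e^{2r}$. The functions $\Psi_\Lambda$ are uniformly semiconvex along this direction, so $\limsup_\Lambda DG_\Lambda\le2e^{2r}$ as well. Now average.

Let $P_0(r)=\bar Kf'(r-\bar\kappa)$, and choose $\omega=\sign(\bar\kappa-r)$. Then
\[
P_0'+2\omega P_0=4\bar K,\qquad P_0(0)=-2\bar K(\bar K-1),\qquad P_0(S)=2e^{2S}-2\bar K .
\]
Multiply \eqref{eq:avg} by $\pi(r)=e^{-2|r-\bar\kappa|}$ and integrate on each side of $\bar\kappa$. For $0\le r_1<r_2\le S$ we obtain
\[
\big[\pi(P_\pm-P_0)\big]_{r_1}^{r_2}=\int_{r_1}^{r_2}\pi\langle r_\bv\rangle\,dr+o(1).
\]
Thus the two functions $\pi(P_\pm-P_0)$ are nondecreasing up to $o(1)$. Each is at most $o(1)$ at $S$, and their sum at $0$ is $O(\eta^2)$. It follows that both $\sup|P_\pm-P_0|$ and $\int_0^S\langle r_\bv\rangle\,dr$ are $O(\eta^2)+o(1)$.

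For the opposite choice of $\omega$, \eqref{eq:avg} now shows that $\langle r_\bv\rangle$ equals $4|P_0|$ up to an error $O(\eta^2)+o(1)$, when tested against a smooth function of $r$. These are the asserted limits with $\bar K$ in place of $K$, and replacing $\bar K$ by $K$ costs $O(\eta)$.

A partition of unity in $\xi$ with $\eta\to0$ proves the theorem for smooth product test functions. Since $r_\bv\ge0$, the masses are locally bounded, and the general case follows by density.
\end{proof}

\subsection{Nonexistence of semialgebraic strategies}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call a nonzero product $pq$ \emph{separating} if some direction is optimal on each component of $\{pq\ne0\}$. Suppose that a separating product exists. We use the following observation. For any vector $w$, the functions $(pq)(x+rw)$, divided by a suitable $r^je^{\gamma r}$, converge locally uniformly as $r\to\infty$ to a nonzero product of the same form. The zero set of the limit is invariant under translation by $w$.

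\emph{Step 1: Reduction to six experts.} As $x_n\to-\infty$, $U_n$ converges locally uniformly to $U_{n-1}$ \cite[Lemma 3.4]{CD6}; this also follows from stability and uniqueness for \eqref{eq:pde}. Apply the observation with $w=(0,\dots,0,-1)$. Let $O\subset\R^{n-1}$ be a bounded connected open set whose closure avoids the zeros of the limit. For large $r$, some direction is optimal on $O\times(-r-1,-r)$, and along a subsequence it is the same direction. Passing to the limit in distributions, its first $n-1$ entries are optimal on $O$. By exhaustion, the limit is separating for $U_{n-1}$. So we may take $n=6$.

Next apply the observation with $w=\one$, which preserves all residuals, and then with $w=-(0,0,1,1,1,1)$. We obtain a nonzero product $p_*q_*$ in the variables $(a,b,s,t)$ with the following property. Let $\mathcal C$ be a compact convex set on which $p_*q_*\ne0$. Then for every large $\Lambda$, some direction is optimal on the set of $x$ with $(a,b,s,t)\in\operatorname{int}\mathcal C$ and $|\mu+\Lambda|<1$.

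\emph{Step 2: Choice of $\mathcal C$.} Let $p_0$ be the homogeneous part of $p_*$ of top degree in $(s,t)$. Write $q_*=\sum_jq_j(a,b)e^{\lambda_j\cdot(s,t)}$, with distinct $\lambda_j$ and nonzero $q_j$. Define
\[
\Pi(a,b,\xi)=p_0(a,b,\xi)\prod_jq_j(a,b)\prod_{i<j}(\lambda_i-\lambda_j)\cdot\xi .
\]
On a compact subset of $\{\Pi\ne0\}$, we have $(p_*q_*)(a,b,L\xi)\ne0$ for all large $L$.

Write $\Pi=(a-b)^j\Pi_1$, where $\Pi_1$ is analytic and does not vanish identically on $a=b$. On that plane, $\Pi_1$ is the product of a nonzero analytic function of $a$ and a nonzero polynomial in $(a,\xi)$ that is homogeneous in $\xi$. The exponential function is transcendental, so there is $\kappa>0$ with
\[
\Pi_1\big(\kappa,\kappa,(1,\,2e^{2\kappa}-1)\big)\ne0 .
\]
At this point $e^{2a}=e^{2b}=K(\xi)$. Near it we can therefore choose a compact convex set $\mathcal K\subset\{a>b>0,\ 0<\xi_1<\xi_2,\ \Pi\ne0\}$ whose interior contains a point with $e^{2a}<K$ and a point with $e^{2b}>K$. Let $\mathcal C$ be the image of $\mathcal K$ under $(s,t)=L\xi$.

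By Step 1, one direction $\bv$, which we normalize by $v_1=1$, is optimal on the corresponding sets for a sequence $L\to\infty$ and, for each such $L$, a sequence $\Lambda\to\infty$.

\emph{Step 3: No direction is possible.} If $v_2=1$, then $R_\bv\to e^{-h}>0$ in distributions as $\Lambda\to\infty$. So $v_2=0$.

Suppose $\bv$ is not one of $101000$, $101001$, $100100$ and $100101$. Since $a,b$ are bounded away from zero on $\mathcal K$, Lemma \ref{lem:V} gives $\mathcal L_\sigma V\ge c_1e^{-s}$ on our set, with $c_1>0$. A subsequential limit $\Psi$ of $\Psi_\Lambda$ satisfies $\mathcal L_\sigma\Psi=0$ there. It also satisfies $|\Psi-V|\le CLe^{-t}$, by Theorem \ref{thm:value} and the homogeneity of $\lo$ and $\up$. Testing against a translate of a fixed bump function gives $e^{-s}\le CLe^{-t}$. This is false for large $L$.

Hence $\bv$ is one of the four listed directions. By the choice of $\mathcal K$, its limiting residual in Theorem \ref{thm:switch} is positive on an open subset of $\mathcal K$. This contradicts $r_\bv=0$ on the interior of $\mathcal K$, and the proof is complete.
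\end{proof}

\section{Conclusion and future work}

We have shown that for $n\ge6$, no globally optimal adversary for \eqref{eq:pde} is described by finitely many polynomial inequalities and inequalities between exponential sums. The reason is the switching law \eqref{eq:rule}, which appears in a far-field limit of the six expert problem.

Several questions remain. We do not know whether a semialgebraic adversary can attain the minimax regret from the origin alone, and we have not treated the finite horizon equation. Our results also leave open whether $u_n$ is $C^2$ for $n\ge6$. Finally, \eqref{eq:rule} gives a prediction that could be tested with the sector method of \cite{CDM}, on a domain adapted to the regime \eqref{eq:points}.

\end{document}
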